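# One-Round Distributed Exploration in Multi-Armed Bandits Without Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Hillel, Karnin, Koren, Lempel and Somekh (2013) showed that $k$ players who communicate once can find a near-optimal bandit arm $\sqrt k$ times faster than a lone player. We give a short proof of this theorem, with the same bounds on pulls, messages and success probability. The original argument shows that enough players agree on one good arm. Ours needs no agreement: the votes of the first $\lceil\sqrt k\rceil$ players are the candidates, and the samples of all players are used to compare them. One argument covers both exact and approximate identification. It has no case analysis and uses only the inequalities of Markov and Chebyshev. It also adds no logarithmic factor to the cost of the underlying serial algorithm.

## 1 Introduction

When the search for a good arm is spread over many machines, the cheapest way to cooperate is to work in isolation and exchange results at the end. The main theorem of Hillel et al. (2013) says that this single exchange divides the number of pulls per machine by $\sqrt k$. They also show that this factor is optimal up to logarithms.

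In their protocol, each player runs a serial algorithm on a random subset of the arms, votes for the winner, and spends the rest of its budget sampling that winner. The difficulty lies in combining the votes. An arm with few votes has a noisy estimate, so their rule discards such arms. They must then prove that some good arm is popular enough to remain. This is delicate when several near-optimal arms split the vote, and it takes up most of their analysis.

Is popularity needed at all? An arm with $s$ votes has an estimate whose variance is of order $1/s$, and an error in that estimate affects $s$ voters. These two factors cancel. Hence the vote of a *typical player* is well estimated, however the votes are split. We can therefore trust all the votes of a small committee of players fixed in advance, and we need only one committee member to find a good arm.

### 1.1 Related Work

The closest work is Hillel et al. (2013), whose statements we cite by their arXiv numbering. The model and the explore-then-exploit scheme on random subsets are theirs. So is the Markov estimate for a single player, which we prove again in Lemma 3.2.

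Tao, Zhang and Zhou (2019) obtained round–speed-up tradeoffs for exact identification. Their algorithm combines random assignment of arms, a serial subroutine and elimination. With one communication step it recovers the factor $\sqrt k$ up to logarithms. Karpov, Zhang and Zhou (2020) treat the identification of several top arms, and Karpov and Zhang (2023) minimize the total communication over many rounds. We know of no earlier simplification of the one-round theorem for approximate identification, and no earlier use of the committee rule for this problem.

The cancellation between the size of a group and the variance of its average is familiar from the analysis of partitioning regression estimates (Györfi et al., 2002, Chapter 4). Our contribution is to use it in place of consensus.

## 2 Problem Setup and Statement of Results

There are $k$ players and $n\ge2$ arms. A pull of arm $i$ returns an independent reward in $[0,1]$, drawn from a fixed distribution with mean $p_i$. For the analysis only, we number the arms so that $p_1\ge\dots\ge p_n$. Players use private randomness. After all pulls are over, each broadcasts one message, and then all must name an arm.

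Fix $\varepsilon\in[0,1]$. If $\varepsilon=0$, assume $p_1>p_2$. Put
$$
\Delta_i=p_1-p_i,\qquad \Delta_i^\varepsilon=\max\{\Delta_i,\varepsilon\},\qquad H_\varepsilon=\sum_{i=2}^n\frac1{(\Delta_i^\varepsilon)^2}.
$$
Arm $i$ is *$\varepsilon$-best* if $\Delta_i\le\varepsilon$. The guarantee to be proved combines Theorem 3.1 ($\varepsilon=0$) and Theorem 3.5 ($\varepsilon>0$) of Hillel et al. The second of these is stated there for $\sqrt k\ge24$.

**Theorem 2.1.** *Let $6\le\sqrt k\le n$. There is a one-round protocol that returns a $2\varepsilon$-best arm with probability at least $2/3$, given a budget of*
$$
O\left(\frac1{\sqrt k}\sum_{i=2}^n\frac1{(\Delta_i^\varepsilon)^2}\log\frac n{\Delta_i^\varepsilon}\right)
$$
*pulls per player. Each player sends $\tilde O(1)$ bits.*

As in the original, the budget is an input to the protocol, and $\tilde O$ hides logarithmic factors in the problem parameters.

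### 2.1 Baseline approaches

Hillel et al. use two decision rules and analyze them separately. For $\varepsilon=0$, they keep the arms with more than $\sqrt k$ votes. One concentration bound shows that the best arm is kept, and another shows that all kept arms are well estimated.

For $\varepsilon>0$, they keep the arms with at least $\varepsilon^{-2}\ln(12n)$ pooled samples. The proof splits according to whether there are more than $\sqrt k/50$ arms that are $2\varepsilon$-best. In the harder case, it bounds a hypergeometric probability to isolate one good arm in a subset, and compares the gaps inside that subset with the global gaps. It then applies concentration to the number of successful players, followed by the pigeonhole principle.

This second rule needs a modification in any case. Fix $k$ and an instance with $\Delta_2>0$, and let $\varepsilon\to0$. The budget in Theorem 2.1 stays bounded while the threshold diverges, so eventually no arm is kept. (The step that fails is the last inequality in the proof of their Theorem 3.5.) Our rule covers this range as well.

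### 2.2 Our results

We keep the players' explore-then-exploit scheme and replace both decision rules by the committee rule. Table 1 compares the resulting proofs.

| Proof | Range | Candidates | Required of the votes |
|---|---|---|---|
| Hillel et al., Theorem 3.1 | $\varepsilon=0$ | arms with many votes | over $\sqrt k$ votes for the best arm |
| Hillel et al., Theorem 3.5 | $\varepsilon>0$ | arms with many samples | one good vote, or $\sqrt k$ votes for one good arm, depending on the case |
| This paper | $\varepsilon\ge0$ | votes of a fixed committee | one good vote in the committee |

*Table 1: The three arguments.*

The proof also explains the square root. Suppose the committee has $m$ members and the serial algorithm costs $W$ pulls. For some member to see the best arm, each must explore about a $1/m$ fraction of the arms, which takes about $W/m$ pulls. For all $m$ votes to be well estimated, about $mH_\varepsilon/k$ pulls per player suffice. Since $W$ is roughly $H_\varepsilon$, the two costs balance at $m=\sqrt k$.

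## 3 One Communication Round

Like Hillel et al., we start from a serial procedure $\mathcal A(A,\varepsilon)$ that takes a set of arms $A$. We assume the following for some weights $w_2,\dots,w_n>0$, which depend on the instance and are unknown to the players.

> **(S)** For every set $A$ containing arm $1$, with probability at least $2/3$ the procedure returns an $\varepsilon$-best arm within $w(A):=\sum_{i\in A\setminus\{1\}}w_i$ pulls.

Write $W=\sum_{i=2}^n w_i$. The serial guarantee used in the original proofs gives (S) with
$$
w_i=\frac{c_{\mathcal A}}{(\Delta_i^\varepsilon)^2}\ln\frac n{\Delta_i^\varepsilon}\tag{1}
$$
for a constant $c_{\mathcal A}>1$. Successive Elimination (Even-Dar et al., 2006) is such a procedure, and Section 3.3 recalls why.

### 3.1 The Committee Algorithm

> **Algorithm 1: One-Round Committee**
>
> **Input:** an integer $t$ (half the budget) and an accuracy $\varepsilon$.
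>
> Each player $j=1,\dots,k$ independently performs steps 1–4.
>
> 1. Form $A_j$ by including each arm independently with probability $6/\sqrt k$.
> 2. **Explore.** Run $\mathcal A(A_j,\varepsilon)$ for at most $t$ pulls. Its output is the *vote* $i_j$. If $A_j$ is empty or there is no output in time, vote for a uniformly random arm.
> 3. **Exploit.** Draw $t$ fresh rewards from arm $i_j$, and call their average $\hat q_j$.
> 4. Broadcast $(i_j,\hat q_j)$.
>
> **Pool.** Let $k_i$ be the number of votes for arm $i$ among all $k$ players. For $k_i\ge1$, set $\hat p_i=\frac1{k_i}\sum_{j:\,i_j=i}\hat q_j$.
>
> **Decide.** The *candidates* are $i_1,\dots,i_m$, where $m=\lceil\sqrt k\rceil$. Return the candidate with the largest $\hat p_i$, taking the earliest in case of a tie.

**Theorem 3.1.** *Assume (S), $\sqrt k\ge6$, and*
$$
t\ \ge\ \frac{\max\{12W,\ 56H_\varepsilon\}}{\sqrt k}.\tag{2}
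$$
*Then Algorithm 1 makes at most $2t$ pulls per player and returns a $2\varepsilon$-best arm with probability at least $2/3$.*

Let $g_i=\Delta_i^\varepsilon$ for $i\ge2$, and let $g_1=g_2$. Then
$$
g_1\le g_2\le\dots\le g_n\qquad\text{and}\qquad\sum_{i=1}^n g_i^{-2}\le2H_\varepsilon .
$$
Call an arm $i$ with $k_i\ge1$ *misestimated* if $|\hat p_i-p_i|\ge g_i/4$. We need one lemma for each phase, both under the hypotheses of the theorem.

**Lemma 3.2.** *With probability at least $5/6$, some candidate is $\varepsilon$-best.*

**Lemma 3.3.** *With probability at least $5/6$, no candidate is misestimated.*

*Proof (of Theorem 3.1).* With probability at least $2/3$, both conclusions hold. Let $a$ be an $\varepsilon$-best candidate, and let $b$ be any candidate with $\Delta_b>2\varepsilon$. Then $\Delta_a<\Delta_b/2$ and $g_a\le g_b=\Delta_b$. Therefore
$$
\hat p_a-\hat p_b\ >\ \Delta_b-\Delta_a-\frac{g_a+g_b}4\ \ge\ \frac{\Delta_b}2-\Delta_a\ >\ 0,
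$$
so $b$ is not returned. ∎

#### 3.1.1 Proofs of Lemmas

*Proof (of Lemma 3.2).* The set $A_j$ contains arm $1$ with probability $6/\sqrt k$. Given this, $w(A_j)$ has mean $6W/\sqrt k\le t/2$, so Markov's inequality gives $w(A_j)\le t$ with probability at least $1/2$. By (S), player $j$ therefore votes for an $\varepsilon$-best arm with probability at least
$$
\frac6{\sqrt k}\cdot\frac12\cdot\frac23=\frac2{\sqrt k}.
$$
The players are independent, so the first $m$ all fail with probability at most $(1-2/\sqrt k)^m\le e^{-2}<1/6$. ∎

*Proof (of Lemma 3.3).* Condition on all the votes $i_1,\dots,i_k$. If $k_i\ge1$, then $\hat p_i$ is an average of $k_it$ independent rewards, each with mean $p_i$ and variance at most $1/4$. By Chebyshev's inequality, arm $i$ is misestimated with probability at most $4/(k_i t g_i^2)$. Hence the number $N$ of *players* whose vote is misestimated satisfies
$$
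\mathbf E[N\mid i_1,\dots,i_k]\ \le\ \sum_{i:\,k_i\ge1}k_i\cdot\frac4{k_i\,t\,g_i^2}\ \le\ \frac{8H_\varepsilon}t .
$$
Now remove the conditioning. The messages are independent and identically distributed, and pooling treats them symmetrically. So each player's vote is misestimated with the same probability, namely $\mathbf E[N]/k$. Since $m\le\sqrt k+1\le\frac76\sqrt k$, a union bound and (2) show that some candidate is misestimated with probability at most
$$
\frac mk\cdot\frac{8H_\varepsilon}t\ \le\ \frac7{6\sqrt k}\cdot\frac{8\sqrt k}{56}\ =\ \frac16. \qquad ∎
$$

### 3.2 Consequences

*Proof (of Theorem 2.1).* Use the weights (1), for which $W\ge H_\varepsilon\ln2$. The right side of (2) is then $O(W/\sqrt k)$, which is the claimed bound. It is also at least $1$, because $H_\varepsilon\ge n-1\ge\sqrt k/2$. Rounding it up to an integer thus costs at most a factor of two.

To make the messages finite, replace each Exploit reward $x$ by an independent bit with mean $x$. This standard device is used, for example, by Agrawal and Goyal (2012). It preserves independence, the means and the variance bound $1/4$, so Lemma 3.3 is unaffected. A message is now an arm and an integer between $0$ and $t$, which takes $O(\log(nt))=\tilde O(1)$ bits. ∎

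**Accuracy and confidence.** Running the algorithm with $\varepsilon/2$ gives an $\varepsilon$-best arm within the same asymptotic bound. For $\varepsilon=0$, the amplification of Hillel et al. applies unchanged. Run $r=\lceil18\ln(1/\delta)\rceil$ independent copies, send all the messages together, and return the majority answer. By Hoeffding's inequality, the error probability is at most $e^{-r/18}\le\delta$. This recovers their Theorem 3.2.

**Smaller logarithms.** Condition (2) contains no logarithm of its own, so a better serial procedure gives a better bound directly. On any set of arms with a unique best arm, Exponential-Gap Elimination (Karnin et al., 2013) finds that arm with probability at least $2/3$ within $O\big(\sum_i\Delta_i^{-2}\ln\ln(4/\Delta_i)\big)$ pulls, where the sum is over the other arms in the set. For $\varepsilon=0$ and $6\le\sqrt k\le n$, Theorem 3.1 therefore needs only
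$$
O\left(\frac1{\sqrt k}\sum_{i=2}^n\frac1{\Delta_i^2}\ln\ln\frac4{\Delta_i}\right)
$$
pulls per player. This removes the factor $\log n$ from the original bound.

### 3.3 The Serial Procedure

Hillel et al. take the serial procedure from the literature. For completeness, we recall the standard elimination argument that gives (S) with the weights (1).

The procedure works in stages $r=1,2,\dots$, and stops as soon as only one arm remains, returning that arm. In stage $r$, it draws $\lceil2\cdot4^r\ln(12nr^2)\rceil$ fresh rewards from each remaining arm. If $2^{-r}\le\varepsilon$, it returns the arm with the highest average. Otherwise it discards every arm whose average trails the highest by more than $2^{-r}$.

By Hoeffding's inequality, all averages in all stages $r$ have error less than $2^{-r-1}$, except with probability $\sum_r1/(6r^2)<1/3$. Suppose they do, and that $1\in A$. Then arm $1$ is never discarded and the leader of stage $r$ has gap less than $2^{-r}$, so the output is $\varepsilon$-best.

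An arm $i\ne1$ is not pulled after the first stage with $2^{-r}\le\Delta_i^\varepsilon/2$, since by then it has been discarded or the procedure has stopped. That stage has $2^r\le4/\Delta_i^\varepsilon$, so arm $i$ receives $O\big((\Delta_i^\varepsilon)^{-2}\ln(n/\Delta_i^\varepsilon)\big)$ pulls. Arm $1$ is pulled only while another arm remains, which at most doubles the total.

## 4 Conclusions and Further Research

The one-round speed-up follows from two facts about a single player's vote. It is $\varepsilon$-best with probability at least $2/\sqrt k$, and it is misestimated with probability at most $1/(7\sqrt k)$. Among $\lceil\sqrt k\rceil$ votes, it is then likely that one is good and none is misestimated. The number of near-optimal arms and the way they divide the vote play no role.

We have not revisited the lower bound or the multi-round results of Hillel et al. It would be interesting to know whether a sequence of shrinking committees gives an equally short proof of the multi-round upper bound of Tao et al. (2019).
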